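\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\V}{\boldsymbol{V}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\cF}{\mathcal F}

\begin{document}

\title{A Short Regret Analysis of Mobile Edge Caching\\ with Location Differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Location differentiated edge caching ranks files by a ridge regression estimate of their hit rates plus a perturbation. Yang \emph{et al.} stated that, with $N$ caches of size $c$ and $d$ features, its regret over $T$ slots is $O(cN\sqrt{dT(\ln T)\ln(\lambda+T\eta^2/d)})$. This paper gives a short, self-contained proof of that bound for the unchanged algorithm, with $\sqrt c$ in place of $c$. The proof consists of one Gaussian integral and one telescoping sum, and uses no tail bound or confidence event. The statement as printed is false, so two amendments are made: the benchmark caches the files with the best expected hit rates, and the noise level $\sigma$ satisfies $d\sigma^2\le1$. Counterexamples show that both amendments are necessary, and that the threshold is exact in every dimension $d\ge2$.
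\end{abstract}

\section{Introduction}
An edge node (EN) can relieve the backhaul of a mobile network by storing the files that nearby users will request. Demand differs between locations and is observed only for stored files, so each EN has to learn while it caches. Yang \emph{et al.} proposed to predict demand by ridge regression and to add an optimistic perturbation \cite{yang}. Their main result, \cite[Theorem 1]{yang}, is the regret bound
\begin{equation}\label{claim}
R(T)=O\Big(cN\sqrt{dT(\ln T)\ln(\lambda+T\eta^2/d)}\Big),
\end{equation}
where $\lambda$ is the ridge parameter and $\eta$ bounds the features.

Their proof rests on a confidence interval adapted from Chu \emph{et al.} \cite{chu}. That interval requires independent observations given the design, which the caching algorithm does not provide. The standard valid analysis is due to Abbasi-Yadkori \emph{et al.} \cite{aps}. It splits the error into bias and noise, proves a self-normalized tail bound by Gaussian mixing, and sums the interval widths on the resulting confidence event. Flynn \emph{et al.} \cite{flynn} and Kirschner \emph{et al.} \cite{kirschner} avoid the split by mixing the squared loss directly. Qin \emph{et al.} treated several selections per slot \cite{qin}, with a determinant step corrected by Oetomo \emph{et al.} \cite{oetomo}. Takemura \emph{et al.} obtained the factor $\sqrt c$ by handling wide and narrow intervals separately \cite{takemura}.

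In this paper, we keep two computations from these works, the Gaussian integral and the telescoping determinant, and dispense with the rest. Firstly, we bound the \emph{mean} amount by which a prediction error exceeds its perturbation. Such excess terms appear in the Bayesian analysis of Russo and Van Roy \cite{russo} and, on a confidence event, in the work of Oh and Lee \cite{oh}. Our observation is that an interval width is bounded by a multiple of the very determinant factor that the Gaussian integral produces. The integral therefore bounds the excess directly, and no tail bound or failure event is needed. Secondly, one weighted average replaces the distinction between wide and narrow intervals.

The shorter proof also reaches further. With noise level $\sigma$, a confidence event that fails with probability $t^{-1/2}$ has squared radius about $(d+1)\sigma^2\ln t$ in \cite{aps}, whereas the algorithm supplies about $\ln t$. Our proof needs only $d\sigma^2\ln t$, and we show that this constant cannot be lowered. Thus Eq.~\eqref{claim} cannot be proved without restriction, and we prove it for every pair $(d,\sigma)$ for which it holds.

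Section~\ref{model} fixes the model and the benchmark. Section~\ref{algo} recalls the algorithm and states the only lemma. Section~\ref{analysis} proves the regret bound, Section~\ref{limit} shows that its noise condition is exact, and Section~\ref{conclusion} concludes. The proof of the bound does not use Section~\ref{limit}.

\section{System Model and Problem Formulation}\label{model}
\subsection{Network Model}
There are $N$ ENs and a library $\cF=\{1,\dots,F\}$. In slot $t$, EN $n$ stores a set $\cF_{n,t}$ of at most $c<F$ files. The ENs learn separately and their regrets add. We therefore fix one EN and omit $n$ except when summing over ENs.

\subsection{Hit Rate Model}
Before slot $t$, each file $f$ shows a feature vector $\x_{f,t}\in\mathbb R^d$. As in \cite{yang}, features may depend on past hit rates and caching decisions. Let $\mathcal H_t$ be the history up to and including these features and the choice of $\cF_t$. The hit rate $d_{f,t}$ satisfies
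\[
\E[d_{f,t}\mid\mathcal H_t]=\mu_{f,t}\triangleq\x_{f,t}^\top\bt^\ast,
\]
where $\bt^\ast$ is the unknown parameter of the EN. We use the bounds of \cite{yang}, with positive constants $\zeta,\eta,\gamma$:
\[
\|\bt^\ast\|\le\zeta,\qquad \|\x_{f,t}\|\le\eta,\qquad 0\le d_{f,t}\le\gamma.
\]
The noise $\epsilon_{f,t}=d_{f,t}-\mu_{f,t}$ has \emph{level} $\sigma>0$ if, for all $\mathcal H_t$-measurable coefficients $a_f$,
\begin{equation}\label{noise}
\E\Big[\exp\sum_{f\in\cF_t}\Big(a_f\epsilon_{f,t}-\frac{\sigma^2a_f^2}{2}\Big)\,\Big|\,\mathcal H_t\Big]\le1.
\end{equation}
By Hoeffding's lemma, $\sigma=\gamma\sqrt c/2$ is always valid, and $\sigma=\gamma/2$ is valid if the hit rates within a slot are conditionally independent. No noise level is stated in \cite{yang}, but the constant in its use of Azuma's inequality corresponds to $\sigma=1/2$.

\subsection{Problem Formulation}
Let $\cF_t^\ast$ maximize the sum of $\mu_{f,t}$ over sets of at most $c$ files. The instant regret and the long-term regret are
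\[
r_t=\sum_{f\in\cF_t^\ast}\mu_{f,t}-\sum_{f\in\cF_t}\mu_{f,t},\qquad
R(T)=\E\sum_{n=1}^N\sum_{t=1}^T r_{n,t}.
\]
Note that $0\le r_t\le c\gamma$.

In \cite[Eq.~(3)]{yang}, the benchmark instead maximizes the \emph{realized} hit rates. No policy can have sublinear regret against it in general. Indeed, let $c=d=1$ and $\theta^\ast=1/2$, and take two files with feature $1$ whose hit rates are independent fair bits. That benchmark earns $3/4$ per slot on average, while any policy earns at most $1/2$. Without noise, the two benchmarks coincide.

\section{Location Differentiated Caching Algorithm}\label{algo}
\subsection{Hit Rate Prediction}
Write $\|\x\|_{\V}^2=\x^\top\V\x$ and $z_+=\max(z,0)$. Given $\lambda>0$, the ridge estimate $\tilde\bt_t$ minimizes
\[
L_t(\bt)=\lambda\|\bt\|^2+\sum_{s<t}\sum_{f\in\cF_s}(d_{f,s}-\x_{f,s}^\top\bt)^2.
\]
With $\V_t=\lambda\I+\sum_{s<t}\sum_{f\in\cF_s}\x_{f,s}\x_{f,s}^\top$, completing the square gives
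\begin{equation}\label{square}
L_t(\bt)=L_t(\tilde\bt_t)+\|\bt-\tilde\bt_t\|_{\V_t}^2.
\end{equation}
The prediction for file $f$ is $\tilde d_{f,t}=\x_{f,t}^\top\tilde\bt_t$, and its width is $w_{f,t}=\|\x_{f,t}\|_{\V_t^{-1}}$. For a number $\alpha_t\ge0$, let
\[
\xi_t=\max_{f\in\cF}\big(|\tilde d_{f,t}-\mu_{f,t}|-\alpha_tw_{f,t}\big)_+
\]
be the largest excess of an error over its perturbation $\alpha_tw_{f,t}$.

\begin{Lemma}\label{excess}
Let $\kappa_t=1+ct\eta^2/\lambda$. If
\begin{equation}\label{radius}
\alpha_t^2\ge\lambda\zeta^2+d\sigma^2\ln\kappa_t,
\end{equation}
then $\E\,\xi_t\le\sigma/\sqrt{ct}$.
\end{Lemma}
The Appendix derives the lemma directly from Eq.~\eqref{noise}.

\subsection{Caching Algorithm}
Algorithm~\ref{alg} restates the rule of \cite{yang}. We allow any deterministic nondecreasing schedule $\alpha_t\ge0$. The schedule of \cite{yang} is
\begin{equation}\label{schedule}
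\alpha_t=\sqrt{\ln(t\sqrt F)}+\zeta\lambda.
\end{equation}

\begin{algorithm}[t]
\caption{Caching rule of \cite{yang}, run at each EN}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Observe the features and compute $\V_t$ and $\tilde\bt_t$
\STATE Give each file the score $\hat d_{f,t}=\tilde d_{f,t}+\alpha_tw_{f,t}$
\STATE Cache a set $\cF_t$ of at most $c$ files with the largest total score
\STATE Observe $d_{f,t}$ for $f\in\cF_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{analysis}
Let $D_T=d\ln\big(1+cT\eta^2/(\lambda d)\big)$, and let $\tau$ be the number of slots $t\le T$ at which Eq.~\eqref{radius} fails.

\begin{Theorem}\label{main}
For every $\lambda>0$ and $T\ge1$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{bound}
\frac{R(T)}{N}\le2\alpha_T\sqrt{cTD_T}+4\sigma\sqrt{cT}+c\gamma(D_T+\tau).
\end{equation}
With the schedule \eqref{schedule} and $d\sigma^2\le1$, the number $\tau$ is bounded independently of $T$ and $d$. Hence, as $T\to\infty$,
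\[
R(T)\le(2+o(1))N\sqrt{cdT(\ln T)\ln(\lambda+T\eta^2/d)},
\]
which implies Eq.~\eqref{claim}.
\end{Theorem}

\begin{proof}
Put $W_t=\sum_{f\in\cF_t}w_{f,t}^2$ and $q_t=W_t/(1+W_t)$. By the definition of $\xi_t$, every file satisfies
\[
-\xi_t\le\hat d_{f,t}-\mu_{f,t}\le2\alpha_tw_{f,t}+\xi_t.
\]
The total score of $\cF_t$ is at least that of $\cF_t^\ast$, so
\[
r_t\le2\alpha_t\sum_{f\in\cF_t}w_{f,t}+2c\xi_t\le2\alpha_T\sqrt{cW_t}+2c\xi_t.
\]
Average this bound and $r_t\le c\gamma$ with weights $1-q_t$ and $q_t$. Since $(1-q_t)\sqrt{W_t}\le\sqrt{q_t}$,
\begin{equation}\label{instant}
r_t\le2\alpha_T\sqrt{cq_t}+2c\xi_t+c\gamma q_t.
\end{equation}

The matrix $\boldsymbol B=\V_t^{-1/2}(\V_{t+1}-\V_t)\V_t^{-1/2}$ is positive semidefinite with trace $W_t$. Therefore
\[
q_t\le\ln(1+W_t)\le\ln\det(\I+\boldsymbol B)=\ln\frac{\det\V_{t+1}}{\det\V_t}.
\]
Telescoping gives $\sum_{t\le T}q_t\le\ln\det(\V_{T+1}/\lambda)\le D_T$, where the last step is the AM--GM inequality for the eigenvalues.

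Now sum Eq.~\eqref{instant} over the slots that satisfy Eq.~\eqref{radius}, and charge $c\gamma$ for each other slot. We have $\sum\sqrt{q_t}\le\sqrt{TD_T}$ by Cauchy--Schwarz and $\sum\E\,\xi_t\le2\sigma\sqrt{T/c}$ by Lemma~\ref{excess}. This proves Eq.~\eqref{bound}.

Finally, the schedule \eqref{schedule} has $\alpha_t^2\ge\ln t+2\zeta\lambda\sqrt{\ln t}$, and $\ln\kappa_t\le\ln t+\ln\kappa_1$. If $d\sigma^2\le1$, Eq.~\eqref{radius} thus holds as soon as $2\zeta\lambda\sqrt{\ln t}\ge\lambda\zeta^2+\ln\kappa_1$, which bounds $\tau$. The last claim follows from $\alpha_T^2\sim\ln T$ and $D_T\sim d\ln(\lambda+T\eta^2/d)$.
\end{proof}

Without noise, $\sigma^2=1/d$ is a valid level, and Theorem~\ref{main} gives the statement of \cite{yang} with its original benchmark. For $d=1$, the schedule \eqref{schedule} needs no noise condition. If $\theta^\ast=0$, all means vanish. Otherwise we may assume $\theta^\ast>0$, so the features and $\tilde\theta_t$ are nonnegative. The scores are then a common positive multiple of the means, and the regret is zero.

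For larger noise, Eq.~\eqref{bound} shows how to repair the algorithm. Choosing $\alpha_t$ with equality in Eq.~\eqref{radius} gives $\tau=0$ and $R(T)=O(N\sigma d\sqrt{cT}\ln T)$ for every $\sigma$. This is still within Eq.~\eqref{claim} whenever $d\sigma^2\le c$.

We have followed the pseudocode of \cite{yang}, which maintains one matrix per EN. The perturbation in \cite[Eq.~(8)]{yang} is written with a matrix $\V_{f,t}\preceq\V_t$ built from file $f$ alone. Under that reading the widths increase, so $\xi_t$ decreases and Lemma~\ref{excess} still holds. Telescoping $\prod_f\det\V_{f,t}$ then gives Eq.~\eqref{bound} with $Fd$ in place of $d$ in $D_T$. For $d\sigma^2\le1$, this is Eq.~\eqref{claim} up to a factor $\sqrt{F/c}$.

\section{Performance Limit}\label{limit}
This section shows that the condition $d\sigma^2\le1$ cannot be weakened.

\begin{Theorem}\label{sharp}
Let $d\ge2$ and $\lambda,\sigma>0$, and suppose that
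\[
a_0\triangleq\limsup_{t\to\infty}\alpha_t^2/\ln t<d\sigma^2.
\]
There is $\nu>0$ such that, for every large $T$, Algorithm~\ref{alg} has $R(T)\ge T^{1/2+\nu}$ on some instance with $N=c=1$, $F=2$, $\eta=5$, $\zeta=\sigma\sqrt{d-1}$ and hit rates in $\{0,2\sigma\}$. If $a_0<(d-1)\sigma^2$, one can have $R(T)\ge\nu T$.
\end{Theorem}

These instances have noise level $\sigma$, and the schedule \eqref{schedule} has $a_0=1$. For conditionally independent hit rates in $[0,1]$, Eq.~\eqref{claim} is therefore true for $d\le4$ and false for $d\ge5$, and the worst-case regret is linear for $d\ge6$. The instance depends on $T$. It refutes bounds that, like the one derived in \cite{yang}, depend only on the parameters of the model and the algorithm.

The construction adapts an example of inconsistent least squares found in Lai and Wei \cite{laiwei}. Lattimore showed, in continuous time, that adaptive design can inflate squared errors by a factor of order $d\ln T$ \cite{lattimore}. Ben Yahmed \emph{et al.} obtained linear regret for sufficiently small constant $\alpha_t$ \cite{benyahmed}. Here we need the exact constant, with nonnegative hit rates.

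\subsection{Instance Setup}
Dividing the hit rates, $\bt^\ast$ and $\alpha_t$ by $\sigma$ changes no decision, so assume $\sigma=1$. Put $m=d-1$. Choose $\beta\in[0,1)$ and $a$ with $a_0<a<m+\beta$, taking $\beta=0$ if $a_0<m$. Let
\[
J(\delta)=\tfrac{1+\delta}2\ln(1+\delta)+\tfrac{1-\delta}2\ln(1-\delta).
\]
Since $J(\delta)/\delta^2\to1/2$ as $\delta\to0$, we can fix $\delta\in(0,1)$ with $p\triangleq\beta J(\delta)/\delta^2<1/2$. Set
\[
K=\Big\lfloor\frac T{2m}\Big\rfloor,\quad
M=\Big\lceil\frac{\beta\ln T}{m\delta^2}\Big\rceil,\quad
g=\frac18\Big(1-\frac a{m+\beta}\Big).
\]
For $z\in\mathbb R^K$, write $\bar z_k=(z_1+\dots+z_k)/(\lambda+k)$, with $\bar z_0=0$.

Let $\bt^\ast=(1,\dots,1,0)^\top$, and let $\e_1,\dots,\e_d$ be the standard basis. File 2 always has zero feature and zero hit rate, so the two readings of the perturbation agree. File 1 passes through $m$ blocks of $K$ samples. Each block has its own independent fair signs $\epsilon_1,\dots,\epsilon_K$. We show the block index $i$ as a superscript only when needed.

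Call the last $M$ samples of a block \emph{late}. Let $\delta_k=\delta$ for late samples and $\delta_k=0$ otherwise, and define
\[
s_k=\sum_{j\le k}\frac{\epsilon_j+\delta_j}{\lambda+j},\quad
v_k=s_{k-1}+\delta_k-1,\quad y_k=1+\epsilon_k,
\]
with $v_k$ clipped to $[-4,4]$. Sample $k$ of block $i$ has feature $\e_i+v_k\e_d$. This feature is offered until file 1 is cached, and the hit rate in that slot is $y_k$. In slots where file 1 is not cached, a spare independent sign is used.

After the last block, file 1 always has the feature
\[
\x^\circ=g\e_1+(1+g\bar v_K^1)\e_d,
\]
and its hit rate is $2$ with probability $g/2$ and $0$ otherwise. Every feature is determined by past observations and has norm at most $5$, and the model of Section~\ref{model} holds.

\subsection{Regret on the Instance}
\begin{proof}[Proof of Theorem~\ref{sharp}]
Firstly, we choose an event. Let $\mathcal A$ be the event that, in every block,
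\[
\Big|\sum_{k\le K-M}\epsilon_k\Big|\le2\sqrt K,\qquad \max_{k\le K-M}|s_k|\le2,
\]
and that the $mM$ late signs sum to at most $-\delta mM$.

In one block, the first condition fails with probability at most $1/4$ by Chebyshev's inequality. The second fails with probability at most $\frac14\sum_j j^{-2}<1/2$ by Kolmogorov's maximal inequality. By Cram\'er's theorem \cite[Theorem 2.2.3]{dz}, a sum of $\ell$ independent fair signs is at most $-\delta\ell$ with probability $e^{-\ell(J(\delta)+o(1))}$. Independence gives
\begin{equation}\label{prob}
\mathbb P(\mathcal A)\ge4^{-m}T^{-p-o(1)},
\end{equation}
and $\mathbb P(\mathcal A)\ge4^{-m}$ if $\beta=0$.

From now on, assume that $\mathcal A$ occurs and $T$ is large. As $M=O(\ln T)$, every block has $|\sum_{k\le K}\epsilon_k|\le3\sqrt K$ and $\max_k|s_k|\le3$. In particular, no $v_k$ is clipped.

Secondly, we compute the ridge loss $L$ after all blocks. For $z\in\mathbb R^K$, let $Q(z)=\min_\phi\{\lambda\phi^2+\sum_k(z_k-\phi)^2\}$. The minimizer is $\bar z_K$, and
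\begin{align}
Q(z)&=\sum_kz_k^2-(\lambda+K)\bar z_K^2\nonumber\\
&=\sum_k\Big(1-\frac1{\lambda+k}\Big)(z_k-\bar z_{k-1})^2,\label{recursive}
\end{align}
by induction from $\bar z_k=\bar z_{k-1}+(z_k-\bar z_{k-1})/(\lambda+k)$. Writing $b$ for the last coordinate of $\bt$, we have
\begin{equation}\label{profile}
L(\bt)=P(b)+(\lambda+K)\sum_{i=1}^m(\theta_i+b\bar v_K^i-\bar y_K^i)^2,
\end{equation}
where $P(b)=\lambda b^2+\sum_iQ(y^i-bv^i)$.

In each block, dropping the ridge term gives
\[
Q(y)\ge K-\Big(\sum_k\epsilon_k\Big)^2\Big/K\ge K-9.
\]
For $z=y+v$, we have $z_k=s_{k-1}+\epsilon_k+\delta_k$, so $\bar z_k=s_k$ by induction. Eq.~\eqref{recursive} then yields
\[
Q(y+v)\le K-\sum_{k\le K-M}\frac1{\lambda+k}+\sum_{k>K-M}(2\delta\epsilon_k+\delta^2).
\]
Over all blocks, the last sums total at most $-\delta^2mM\le-\beta\ln T$. Hence the wrong value $b=-1$ fits better than the true value $b=0$, by the margin
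\begin{equation}\label{gap}
G\triangleq P(0)-P(-1)\ge(m+\beta)\ln T-O(1).
\end{equation}

Thirdly, we show that $\x^\circ$ is never cached. By Eq.~\eqref{square}, while the loss is $L$, its score up to slot $T$ is at most the maximum of $\bt^\top\x^\circ$ over all $\bt$ with $L(\bt)\le\min L+\alpha_T^2$. Fix such a $\bt$, and write $P(b)=\min P+A(b-\tilde b)^2$ with $A>0$. Then $G=-A(1+2\tilde b)$. By Eq.~\eqref{profile} and the AM--GM inequality,
\[
b\le\tilde b+\frac{\alpha_T}{\sqrt A}
=-\frac12-\frac G{2A}+\frac{\alpha_T}{\sqrt A}
\le-\frac12+\frac{\alpha_T^2}{2G}.
\]
By Eq.~\eqref{gap} and $\alpha_T^2\le a\ln T$, this is at most $-4g+o(1)$. Eq.~\eqref{profile} also gives $\theta_1+b\bar v_K^1\le\bar y_K^1+\alpha_T/\sqrt K\le3$. Therefore
\[
\bt^\top\x^\circ=g(\theta_1+b\bar v_K^1)+b\le-g+o(1)<0.
\]
A file with a negative score is not cached, so the loss remains $L$ until slot $T$.

On $\mathcal A$, file 1 is thus cached in at most $mK\le T/2$ slots, whether or not the blocks are completed. Each other slot has regret at least $g$. Hence $R(T)\ge\mathbb P(\mathcal A)gT/2$, and both claims follow from the bounds on $\mathbb P(\mathcal A)$, since $p<1/2$.
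\end{proof}

\section{Conclusion}\label{conclusion}
The regret bound for location differentiated caching follows from a bound on the mean excess error and a telescoping determinant. Against the best expected hit rates, the bound of \cite{yang} holds for all instances of dimension $d$ and noise level $\sigma$ exactly when $d=1$ or $d\sigma^2\le1$. For larger noise, the same proof applies to a larger perturbation. Our counterexample uses features that depend on past hit rates, as the model permits. We have not determined the threshold for features fixed in advance.

\appendix[Proof of Lemma~\ref{excess}]
Let $\rho=\|\tilde\bt_t-\bt^\ast\|_{\V_t}$ and $\Delta=\det(\V_t/\lambda)$. We begin with the Gaussian integral of \cite{aps}, in the form used in \cite{flynn,kirschner}. Fix $\bt$. An observation with feature $\x$ and noise $\epsilon$ contributes $2u\epsilon-u^2$ to $L_t(\bt^\ast)-L_t(\bt)$, where $u=\x^\top(\bt-\bt^\ast)$. Applying Eq.~\eqref{noise} slot by slot, with coefficients $u/\sigma^2$, gives
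\[
\E\exp\frac{L_t(\bt^\ast)-L_t(\bt)}{2\sigma^2}\le\exp\frac{\lambda\zeta^2-\lambda\|\bt\|^2}{2\sigma^2}.
\]
By Eq.~\eqref{square}, $L_t(\bt^\ast)-L_t(\bt)=\rho^2-\|\bt-\tilde\bt_t\|_{\V_t}^2$. Integrate both sides over $\bt\in\mathbb R^d$, use Tonelli's theorem, and divide by $(2\pi\sigma^2/\lambda)^{d/2}$:
\begin{equation}\label{integral}
\E\big[\Delta^{-1/2}e^{\rho^2/(2\sigma^2)}\big]\le e^{\lambda\zeta^2/(2\sigma^2)}.
\end{equation}

All eigenvalues of $\V_t/\lambda$ are at most $\kappa_t$, so the smallest is at least $\Delta/\kappa_t^{d-1}$. Hence every file satisfies
\[
w_{f,t}^2\le\frac{\eta^2\kappa_t^{d-1}}{\lambda\Delta}\le\frac{\kappa_t^d}{ct\,\Delta}.
\]
By Cauchy--Schwarz, $|\tilde d_{f,t}-\mu_{f,t}|\le\rho\,w_{f,t}$. Moreover, $z\le\sigma e^{z^2/(2\sigma^2)}$ for all $z$, and $(\rho-\alpha_t)^2\le\rho^2-\alpha_t^2$ when $\rho\ge\alpha_t$. Therefore
\[
\xi_t\le(\rho-\alpha_t)_+\max_fw_{f,t}
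\le\frac{\sigma\kappa_t^{d/2}}{\sqrt{ct\,\Delta}}\,e^{(\rho^2-\alpha_t^2)/(2\sigma^2)}.
\]
Taking expectations and using Eqs.~\eqref{integral} and \eqref{radius},
\[
\E\,\xi_t\le\frac\sigma{\sqrt{ct}}\exp\frac{\lambda\zeta^2+d\sigma^2\ln\kappa_t-\alpha_t^2}{2\sigma^2}\le\frac\sigma{\sqrt{ct}},
\]
which proves the lemma.

\end{document}
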